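# A TIGHT Ω(n) WORST CASE BOUND ON THE NUMBER OF PHASES IN DINIC-TYPE MAX-FLOW ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—A phase algorithm for maximum flow repeatedly selects an acyclic subnetwork of the residual network and adds a maximal (blocking) flow of that subnetwork. Dinic's selection rule needs at most $n-1$ phases. We show that in the worst case no rule, even one that knows a maximum flow, improves on this by more than a constant factor. On certain planar networks with $O(n)$-bit capacities, every rule needs at least $(n-3)/9$ phases when maximal flows are found by depth-first search, or by Tarjan's wave method, with one fixed unfavorable order of the arcs. With longer capacities, the bound survives if the rule may limit the flow value and lower capacities to numbers with $b$ significant bits. For every $\delta>0$ it also holds against a procedure whose flows always have at least $1-\delta$ times the largest possible value. For integer capacities at most $U$, where $n^2\le U\le 2^n$, rules that select acyclic subnetworks without lowering capacities need $\Omega(n^{\alpha}(\log U)^{1-\alpha})$ depth-first phases in the worst case, with $\alpha=\log_4(3/2)>0.29$.

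## INTRODUCTION

This paper determines, up to a constant factor, how many maximal flows a max-flow phase algorithm needs in the worst case. Such an algorithm alternates two tasks. Phase I selects an acyclic subnetwork of the residual network. Phase II finds a maximal flow in it, which is added to the current flow. Dinic [1] selects the arcs of the shortest paths, and $n-1$ phases then suffice. The $O(n^3)$ bounds of Karzanov [2], Tarjan [3] and Waissi [4] are the product of this number and an $O(n^2)$ bound for Phase II.

Waissi [4] points to two freedoms in the scheme. Phase I may be any generator of acyclic networks. Phase II may aim at maximal flows of high value, and he expects his symmetric procedure to be faster in practice for that reason. We ask whether these freedoms can reduce the worst case number of phases to $o(n)$.

We give Phase I unlimited computing power and full knowledge of the network and of Phase II. We also let it limit the value of the flow, and lower capacities to numbers with $b$ significant bits. Theorem 1 shows that it still needs $(n-3)/9$ phases on an explicit planar network. This holds for two standard maximal flow procedures with a fixed unfavorable arc order. It also holds for a procedure that always attains $1-\delta$ times the best value, even if Phase I may select networks with cycles. The capacities have $O(n(b+\log(2/\delta)))$ bits. A corollary gives the order of the best possible number of phases in terms of $n$, $\delta$ and the largest capacity, when Phase I only selects arcs.

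Theorem 2 treats short capacities, for depth-first search and rules that select acyclic networks without lowering capacities. Capacities at most $n^2$ already force $\Omega(n^{0.29})$ phases.

Earlier bounds are collected in the second section, and the third defines the class of algorithms. The networks are described informally in the fourth section and precisely in the fifth. The sixth section contains the theorems and their proofs. A numerical example and conclusions follow.

## SUMMARY OF BOUNDS ON THE NUMBER OF PHASES

In the table, $m$ is the number of arcs, $U$ is the largest integer capacity, and $\Lambda=\min(m^{1/2},n^{2/3})$.

| Author(s) | Year | Phase I | Worst case number of phases |
|---|---|---|---|
| Dinic [1] | 1970 | shortest paths | at most $n-1$ |
| Even and Tarjan [5] | 1975 | shortest paths, unit capacities | $O(\Lambda)$ |
| Zadeh [6], Galil [7], Waissi [8] | 1972–91 | shortest paths | $\Omega(n)$ |
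| Goldberg and Rao [9] | 1998 | 0–1 lengths, cycles, limited value | $O(\Lambda\log(nU))$ |
| Theorem 1 | | any rule of finite precision | $\Omega(n)$ |
| Theorem 2 | | any acyclic subnetworks | $\Omega(n^{\alpha}(\log U)^{1-\alpha})$ for $n^2\le U\le2^n$ |

The lower bounds [6–8] are the closest earlier work, and they concern the shortest path rule. We know of no earlier lower bound for all rules. The fastest max-flow algorithms, such as [10,11], use other operations, and our results place no limit on them.

Our networks are built from the Wheatstone bridge. It is the classical obstruction to being series-parallel [12], and the classical network on which greedy augmentation fails; see [13]. Widely spread capacities were used against a particular augmentation rule by Queyranne [14]. Substituting a two-terminal network into its own arcs goes back to Moore and Shannon [15].

## NOTATION AND BACKGROUND

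### Notation

Let $G=(N,A,c,s,t)$ be a directed network without parallel arcs, with capacities $c$, zero lower bounds, source $s$ and sink $t$. The value of a feasible flow $f$ is $v(f)$. An arc $ij$ gives a residual arc $ij$ of capacity $c_{ij}-f_{ij}$ and a residual arc $ji$ of capacity $f_{ij}$. Paths are simple. A feasible flow is *maximal* if it saturates an arc of every $s$–$t$ path.

A *$b$-digit number* is a number $i\,2^z$, where $i$ and $z$ are integers and $0\le i<2^b$. The only 0-digit number is zero. If $a<a'$ are $b$-digit numbers, then

$$a\le(1-2^{-b})\,a'. \tag{1}$$

Indeed, a positive $a$ can be written as $i\,2^z$ with $2^{b-1}\le i<2^b$, and the next $b$-digit number is $(i+1)2^z$.

### Phase Algorithms

A *phase algorithm of precision $b$* starts with $f=0$ and repeats the following phase until $f$ has maximum value.

**Phase I.** Give each residual arc a capacity $\kappa$ that is either its residual capacity or a smaller $b$-digit number. The arcs with $\kappa>0$ form the network $H$. Also choose a limit $\Delta\in(0,\infty]$.

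**Phase II.** Find a feasible flow $g$ in $H$, with $0\le v(g)\le\Delta$, that is maximal or has value $\Delta$. Augment $f$ by $g$.

The choices of Phase I are otherwise arbitrary. Our bounds hold for every sequence of choices, so they cover adaptive and randomized rules. Phase I is *plain* if $b=0$, $\Delta=\infty$, and $H$ is acyclic. This is the setting of [1–4].

Phase II is *$\delta$-accurate* if $v(g)$ is always at least $1-\delta$ times the smaller of $\Delta$ and the maximum flow value of $H$.

### Two Maximal Flow Procedures

Both procedures apply to an acyclic $H$. They first delete the arcs that lie on no $s$–$t$ path.

The *depth-first procedure* [1] uses an order of the arcs out of each node. It repeatedly augments, as far as possible, along the lexicographically first $s$–$t$ path of unsaturated arcs. It stops when no such path remains or the value reaches $\Delta$.

The *wave procedure* is Tarjan's version [3] of Karzanov's algorithm. It also uses an order of the arcs into each node. A node has a *preflow* if its inflow exceeds its outflow. The source counts as having an unlimited preflow. All nodes start unblocked, and two steps alternate until all nodes other than $s,t$ are balanced.

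- The *ForwardStep* visits the nodes other than $t$ in topological order. An unblocked node sends its preflow to unblocked nodes, filling its outgoing arcs in order. If some preflow remains, the node becomes permanently blocked.
- The *BackwardStep* visits the nodes other than $s,t$ in reverse order. A blocked node with a preflow reduces the flow on its incoming arcs, emptying them in order, until it is balanced.

The procedure ends with a maximal flow, whatever the orders [3]. A finite limit is imposed by adding a new source, joined to $s$ by an arc of capacity $\Delta$.

## DESCRIPTION OF THE NETWORKS

The networks are series connections of *cells*, all with the same maximum flow value. A cell consists of a *through arc* in parallel with a Wheatstone bridge. The capacities of the bridges grow geometrically from cell to cell. A maximum value flow must fill every bridge.

Phase II uses a bridge only after the through arc beside it is saturated. When it uses a nearly empty bridge, it leaves part of its capacity unused, if necessary by sending too much flow across the middle arc.

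Phase I can get flow into a bridge in two ways. It can let the through arc fill. The missing flow value then has the size of that bridge, and this can be true of only one nearly empty bridge at a time. Alternatively, it can delete the through arc or lower its capacity. It may do so in many cells at once, but the smallest of the affected bridges then limits the flow, and the larger ones hardly change. Thus each phase makes real progress in a bounded number of cells.

For short capacities the bridge is substituted into its own arcs, so that each cell takes many phases to fill.

## THE CONSTRUCTION

### The Chain

Let $k\ge1$ and $b\ge0$ be integers, and let $0<\delta\le1$.

STEP 1. Let $L$ be the least power of two with $L\ge\max(2^{b+2},3/\delta)$. Put

$$w=3L+2,\qquad \rho=2^{b+2}L,\qquad \varepsilon_j=\rho^{\,j-1},\qquad F=\rho^k.$$

Since $L\ge4$, we have $\rho-1\ge2^bw$.

STEP 2. For $j=1,\dots,k$, form cell $j$ with entry $p$, exit $q$, inner nodes $x,y$, and the following arcs.

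| Arc | $pq$ | $px$, $yq$ | $py$, $xq$ | $xy$ |
|---|---|---|---|---|
| Capacity | $F-w\varepsilon_j$ | $(2L+2)\varepsilon_j$ | $L\varepsilon_j$ | $(L+6)\varepsilon_j$ |

The arc $pq$ is the through arc. The other five arcs form the bridge.

STEP 3. Identify the exit of each cell with the entry of the next. The first entry is $s$ and the last exit is $t$.

STEP 4. Order the outgoing residual arcs as $pq,px,py$ at $p$, as $xy,xq$ at $x$, and as $yq,yx$ at $y$. Order the incoming arcs as $xq,yq,pq$ at $q$, as $py,xy$ at $y$, and as $px,yx$ at $x$.

The chain is planar and acyclic, with $3k+1$ nodes and $6k$ arcs. Bridge $j$ has maximum flow value $w\varepsilon_j$, so the chain has maximum flow value $F$.

Every residual $s$–$t$ path crosses each cell along one of the paths

$$pq,\qquad pxyq,\qquad pxq,\qquad pyq,\qquad pyxq. \tag{2}$$

They are listed in lexicographic order. Residual arcs on none of these paths are ignored from now on. The *greedy flow* of a bridge in $H$ is obtained by augmenting as far as possible along the last four paths, in this order. It is a maximal flow of the bridge.

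Let $e_j$ be the amount that the current flow $f$ sends through bridge $j$. Call cell $j$ *fresh* if $e_j\le\varepsilon_j$.

### The Accurate Procedure

This Phase II is defined on the chain. It does not require $H$ to be acyclic.

STEP 1. In each bridge of $H$, find a maximum value flow from $p$ to $q$, as a sum of path flows. If cell $j$ is fresh and the value exceeds $3L\varepsilon_j$, replace this flow by the greedy flow.

STEP 2. Saturate each through arc. Let $\beta_j$ be the total flow now crossing cell $j$, and put $v=\min(\Delta,\beta_1,\dots,\beta_k)$.

STEP 3. In each cell remove $\beta_j-v$ units, first from the path flows of the bridge and then from the through arc. Return the resulting flow of value $v$.

## DISCUSSION

For a given cell and phase, put $\mu=\min(\kappa_{px},\kappa_{xy},\kappa_{yq})$. Consider two properties of a flow $g$ in $H$.

**(A)** If $g$ sends flow through the bridge, then $g_{pq}=\kappa_{pq}$.

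**(B)** If $g_{py}>0$, then $g_{xy}\ge\mu$.

The greedy flow has property (B), since its first augmentation sends $\mu$ units along $pxyq$.

**Lemma 1.** *If $H$ is acyclic, the flows found by the depth-first and wave procedures have properties (A) and (B) in every cell.*

**Proof.** In each cell the depth-first procedure uses the paths (2) in order. It moves on only when the current path has a saturated or missing arc. This gives both properties.

In the wave procedure, the flow on an arc rises only while its head is unblocked, and falls only after its head is blocked.

Suppose that the final flow uses the bridge, so that $xq$ or $yq$ carries flow. The flow on $pq$ is reduced only when both of these arcs are empty, and they then stay empty. Hence it was never reduced. Some flow entered the bridge while $q$ was unblocked. By the order at $p$, the arc $pq$ was saturated at that time. This proves (A).

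Suppose that $\mu>0$ and the final flow uses $py$. By the order of the arcs into $y$, the flow on $xy$ was never reduced. Consider the moment when $py$ first received flow. Node $y$ was then unblocked.

If $x$ was already blocked, then $xy$ had been saturated. Otherwise $px$ was saturated at that moment. Since $xy$ is in $H$, the same ForwardStep then visited $x$ before $y$. While $y$ is unblocked, $x$ uses $xq$ only after saturating $xy$. So after this visit, either $xy$ was saturated or it carried the whole inflow $\kappa_{px}$. In every case the final flow has $g_{xy}\ge\mu$. ∎

**Lemma 2.** *If cell $j$ is fresh, a flow in $H$ with property (B) sends at most $3L\varepsilon_j$ through its bridge.*

**Proof.** Since $\varepsilon_j$ is a power of two, division by it preserves $b$-digit numbers. We may therefore take $\varepsilon_j=1$.

If $\kappa_{xy}\le L$, the cut formed by $py$, $xy$ and $xq$ has capacity at most $3L$.

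Suppose that $\kappa_{xy}>L$. The $b$-digit numbers in $[L,2L)$ are multiples of $2L/2^b\ge8$, and there are no positive ones if $b=0$. Hence none lies in $(L,L+6]$, and $\kappa_{xy}$ is the full residual capacity. The bridge of $G$ is acyclic, so $f_{xy}\le e_j\le1$. It follows that

$$\kappa_{xy}\ge L+5,\qquad \kappa_{yx}\le1 .$$

If $g_{py}=0$, the bridge carries at most $\kappa_{px}\le2L+2\le3L$. Otherwise conservation at $y$ and property (B) show that it carries

$$g_{px}+g_{py}=g_{px}+g_{yq}+g_{yx}-g_{xy}\le\kappa_{px}+\kappa_{yq}+1-\mu .$$

If $\mu=\kappa_{xy}$, the right side is at most $(4L+5)-(L+5)=3L$. If $\mu$ is $\kappa_{px}$ or $\kappa_{yq}$, it is at most $2L+3\le3L$. ∎

**Lemma 3.** *The accurate procedure is a valid $\delta$-accurate Phase II. Its flow has property (A), and sends at most $3L\varepsilon_j$ through the bridge of each fresh cell $j$.*

**Proof.** Property (A) follows from Steps 2 and 3. The bound for fresh cells follows from Step 1 and Lemma 2.

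After Step 2, each cell carries a maximal flow from its entry to its exit. If $v<\Delta$, some cell is unchanged by Step 3. Every $s$–$t$ path crosses that cell, so the returned flow is maximal.

The maximum flow value of $H$ is the least of the maximum flow values of its cells. It therefore suffices to prove accuracy for a bridge in which Step 1 uses the greedy flow. Take $\varepsilon_j=1$, and let $M$ be the maximum flow value of this bridge in $H$. Then $3L<M\le3L+2$. Since $\kappa_{py},\kappa_{xq}\le L$, both $\kappa_{px}$ and $\kappa_{yq}$ exceed $2L$.

Let $Y$ be the set of nodes reached from $p$ along bridge arcs that the greedy flow leaves unsaturated. Then $q\notin Y$. The greedy value equals the capacity of the arcs leaving $Y$ minus the flow entering $Y$.

If $Y=\{p,y\}$, this is at least $4L-(L+6)=3L-6$. For any other $Y$, only $yx$ can enter $Y$, and the value is at least $M-1$. In both cases it is at least $M-8$. Since $\delta M>3L\delta\ge9$, it is at least $(1-\delta)M$. ∎

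**Theorem 1.** *Let $n\ge4$, $b\ge0$ and $0<\delta\le1$. There is a planar acyclic network with at most $n$ nodes, fewer than $2n$ arcs, and integer capacities of $O(n(b+\log(2/\delta)))$ bits, with the following property. Every phase algorithm of precision $b$ needs at least $(n-3)/9$ phases on it, in each of these cases:*

*(a) the networks $H$ are acyclic, and Phase II is the depth-first or the wave procedure with the arc orders fixed above;*

*(b) the networks $H$ may have cycles, and Phase II is the $\delta$-accurate procedure above.*

**Proof.** Take the chain with $k=\lfloor(n-1)/3\rfloor$. Its capacities are at most $F=\rho^k$, which gives the stated length. By Lemmas 1–3, in both cases every phase has property (A) and sends at most $3L\varepsilon_j$ through the bridge of each fresh cell $j$. We use nothing else about Phase II.

Initially call every cell *live*. After each phase we shall declare at most three live cells *spent*, so that every cell $i$ that is still live satisfies

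$$e_i\le2^bw\sum_{j<i,\ j\text{ spent}}\varepsilon_j . \tag{3}$$

The right side is less than $2^bw\varepsilon_i/(\rho-1)\le\varepsilon_i$. Hence live cells are fresh.

Assume (3), and consider a phase of value $v$. If $v=0$, no bridge receives flow and nothing is declared spent. Otherwise let $z$ be the largest $b$-digit number below $v$. Write $a_j$ for the capacity in $H$ of the through arc of cell $j$. Let $J$ be the set of live cells whose bridges receive flow. By (A), the bridge of $j\in J$ receives exactly $v-a_j$, and

$$0<v-a_j\le3L\varepsilon_j . \tag{4}$$

We divide $J$ into three classes.

*Class 1: $a_j$ is the full residual capacity.* After the phase, the through arc is saturated in $G$ and the bridge carries at most $(3L+1)\varepsilon_j=(w-1)\varepsilon_j$. The new flow $f'$ therefore satisfies

$$\varepsilon_j\le F-v(f')\le w\varepsilon_j .$$

Since $\rho>w$, these intervals are disjoint for different $j$. So this class has at most one cell.

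For every other $j\in J$, the number $a_j$ is a $b$-digit number below $v$. Thus $a_j\le z$.

*Class 2: the other cells with $a_j=z$.* Let $j$ be the least index in the class. Every bridge of the class receives $v-z$, which is at most $3L\varepsilon_j$ by (4).

*Class 3: the other cells with $a_j<z$.* Let $j$ be the least index in the class. By (1), $a_j\le(1-2^{-b})v$. Together with (4), this gives $v\le2^b\cdot3L\varepsilon_j$. No bridge receives more than $v$.

In each nonempty class, declare the cell of least index spent. Every other cell $i\in J$ has received at most $2^bw\varepsilon_j$, for some newly spent $j<i$. So (3) is preserved.

While a cell $j$ is live, the flow crossing it is at most $F-w\varepsilon_j+\varepsilon_j<F$. All $k$ cells must therefore be spent before the algorithm stops. This takes at least $k/3\ge(n-3)/9$ phases. ∎

Dinic's rule is plain and needs at most $n-1$ phases with every Phase II [1]. The order of the bound is therefore best possible. Each phase of positive value changes the flow in all $k$ cells. So writing down the flows of the phases already takes $\Omega(n^2)=\Omega(nm)$ effort on the chain.

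Neither the finite precision nor the condition $\delta>0$ can be dropped. Let $f^*$ be a maximum value flow with acyclic support, and let $H$ be that support. If Phase II finds a maximum value flow of $H$, one phase suffices. If Phase I may set $\kappa=f^*$, then $f^*$ is the only maximal flow of $H$, and again one phase suffices.

The next result says how much a guarantee on the value of the maximal flows is worth.

**Corollary.** *Let $0<\delta\le1/2$ and $U\ge n\ge4$. Consider networks with at most $n$ nodes and integer capacities at most $U$. The least number of phases that a plain Phase I can guarantee, against every integral $\delta$-accurate Phase II, is*

$$\Theta\Bigl(\min\Bigl\{\,n,\ 1+\frac{\log U}{\log(1/\delta)}\Bigr\}\Bigr).$$

**Proof.** Dinic's rule gives the upper bound $n-1$. For the other upper bound, let $H$ always be the support of an acyclic maximum value flow of the residual network. The missing flow value is an integer, initially at most $nU\le U^2$. Each phase multiplies it by at most $\delta$. It is therefore zero after at most $1+2\log U/\log(1/\delta)$ phases.

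For the lower bound, take $b=0$. Then $\rho=4L<24/\delta\le\delta^{-6}$. Put

$$k=\min\Bigl\{\Bigl\lfloor\frac{n-1}{3}\Bigr\rfloor,\ \Bigl\lfloor\frac{\log U}{6\log(1/\delta)}\Bigr\rfloor\Bigr\}.$$

If $k=0$, the claimed bound is a constant, and one phase is needed. Otherwise the chain with $k$ cells has capacities at most $U$. The accurate procedure can be carried out with integral path flows, and it forces $k/3$ phases. ∎

### Networks with Short Capacities

Define two-terminal networks $B_d(a)$ as follows. The network $B_0(a)$ is a single arc of capacity $a$. For $d\ge1$, take nodes $p,x,y,q$ and four parts:

- copies $P$ and $S$ of $B_{d-1}(2a)$, from $p$ to $x$ and from $y$ to $q$;
- copies $Q$ and $R$ of $B_{d-1}(a)$, from $p$ to $y$ and from $x$ to $q$.

Add an arc $xy$ of capacity $3^da+1$. By induction, $B_d(a)$ is planar and acyclic, has $2(4^d-1)/3$ inner nodes, and has maximum flow value $3^da$. In particular, no feasible flow saturates $xy$.

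The parts keep their own arc orders. At $p$, the arcs of $P$ precede those of $Q$. At $x$, the arc $xy$ precedes the arcs of $R$. At $y$, the arcs of $S$ precede $yx$.

**Lemma 4.** *Let $f$ be any feasible flow in $B_d(a)$. Let $H$ be any acyclic subnetwork of the residual network, with full residual capacities on its arcs. The depth-first procedure sends at most $2^da$ through $H$.*

**Proof.** We use induction on $d$. The case $d=0$ is clear.

Let $d\ge1$. A $p$–$q$ path can cross a part only from its entry to its exit. If the first unsaturated $p$–$q$ path crosses a part, it does so along the first unsaturated path of that part. The flow in a part therefore grows as in a run on that part alone, except that augmentations may be split and the run may stop early.

Each part thus acts as a single arc, whose capacity is the value found in that part alone. The restriction of $f$ to a part is a feasible flow there. By induction, the capacity is at most $2^da$ for $P$ and $S$, and at most $2^{d-1}a$ for $Q$ and $R$.

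If $xy$ is not in $H$, every path crosses $Q$ or $R$. The value is then at most $2^da$.

If $xy$ is in $H$, then $yx$ is not, and $xy$ is never saturated. The procedure first sends flow through $P$, $xy$ and $S$, until $P$ or $S$ is exhausted. If $P$ is exhausted, all later paths cross $S$, and so the entire flow crosses $S$. If $S$ is exhausted, the entire flow crosses $P$ in the same way. The value is again at most $2^da$. ∎

**Theorem 2.** *Let $n\ge8$ and $n^2\le U\le2^n$, and put $\alpha=\log_4(3/2)$. There is a planar acyclic network with at most $n$ nodes, integer capacities at most $U$, and a fixed arc order, with the following property. Every phase algorithm of precision 0 that selects acyclic networks and uses the depth-first procedure needs*

$$\Omega\bigl(n^{\alpha}(\log U)^{1-\alpha}\bigr)$$

*phases on it.*

**Proof.** Put $k=\lfloor(\log_2U)/6\rfloor$, so that $1\le k\le n/6$. Let $d\ge1$ be the largest integer with $k4^d+1\le n$. Put

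$$w_j=3^d8^{\,j-1},\qquad F=3^d8^k,\qquad \theta=(2/3)^d .$$

Connect $k$ cells in series. Cell $j$ consists of $B_d(8^{j-1})$, again called its bridge, and a through arc of capacity $F-w_j$. The through arc comes first in the arc order. There are at most $k4^d+1\le n$ nodes, and the capacities are at most $F\le n\sqrt U\le U$. The maximum flow value is $F$.

Let $e_j$ be the current flow through bridge $j$, and put

$$\Phi=\sum_{j=1}^k\min\Bigl(\frac{e_j}{w_j},\ \frac16\Bigr).$$

Initially $\Phi=0$. At a maximum value flow $e_j=w_j$ for all $j$, so $\Phi=k/6$.

Consider a phase of value $v$. As in Lemma 4, the flow in each bridge grows as in a run on that bridge alone. Hence bridge $j$ receives at most $\theta w_j$. Only cells with $e_j<w_j/6$ whose bridges receive flow can increase $\Phi$. They are of two kinds.

If the through arc is not in $H$, the bridge receives all of $v$. Then $v/w_j\le\theta$. The numbers $w_j$ grow by factors of 8, so the total increase from these cells is at most

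$$\theta\,(1+8^{-1}+8^{-2}+\cdots)=\tfrac87\theta .$$

If the through arc is in $H$, it is saturated before the bridge receives flow. After the phase the bridge carries less than $(1/6+\theta)w_j\le5w_j/6$. The new flow $f'$ therefore satisfies

$$w_j/6<F-v(f')\le w_j .$$

These intervals are disjoint. So at most one cell is of this kind, and it increases $\Phi$ by at most $\theta$.

Each phase thus increases $\Phi$ by at most $15\theta/7$, and at least $\frac7{90}\,k\,(3/2)^d$ phases are needed. Finally, $(3/2)^d=(4^d)^\alpha$ and $4^d>(n-1)/(4k)$. The number of phases is therefore $\Omega(n^\alpha k^{1-\alpha})$. ∎

## EXAMPLE

Take the chain with $k=3$, $b=0$ and $\delta=1$. Then $L=4$, $\rho=16$ and $F=4096$. The capacities are as follows.

| Cell | $pq$ | $px$, $xy$, $yq$ | $py$, $xq$ |
|---|---|---|---|
| 1 | 4082 | 10 | 4 |
| 2 | 3872 | 160 | 64 |
| 3 | 512 | 2560 | 1024 |

Let Phase I always select the support of an acyclic maximum value flow of the residual network. Every $H$ then contains a flow that would complete the solution. The depth-first procedure nevertheless takes four phases.

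| Phase | Value added | Bridge blocked by the path $pxyq$ | Value still missing |
|---|---|---|---|
| 1 | 3072 | 3 | 1024 |
| 2 | 960 | 2 | 64 |
| 3 | 60 | 1 | 4 |
| 4 | 4 | none | 0 |

In each of the first three phases, the largest empty bridge is blocked before any smaller bridge receives flow. Its remaining capacity is used later, along $pyxq$.

## CONCLUSION

Dinic's $n-1$ phases are optimal up to a constant factor among all finite precision rules for Phase I, when the maximal flows are chosen unfavorably and the capacities may be long. Two standard procedures with a fixed arc order make such choices. A guarantee that every maximal flow has nearly maximum value does not remove the bound. With capacities at most $n^2$, selecting acyclic subnetworks still requires polynomially many phases in the worst case.

The theorems do not cover randomly or favorably chosen arc orders, or methods that carry unbalanced nodes from one phase to the next. We have also not analyzed the particular choices made by the symmetric procedure of [4]. Theorem 1(b) shows that an $o(n)$ bound on the number of phases, for that or any other procedure, would have to use more than the maximality and near-maximum value of its flows. We do not claim that the exponent $\alpha$ in Theorem 2 is best possible.
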